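# Optimal Acceleration of Single-Loop Methods for Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-loop bilevel methods take one warm-started step on each auxiliary problem per outer iteration. When the hyper-objective is convex, the known accelerated methods instead need inner loops whose length grows with the target accuracy. We show that these loops can be removed. For second-order smooth problems with inner condition number $\kappa$, we give a single-loop approximate implicit differentiation (AID) method whose optimality gap is $\mathcal O(\kappa^{7/2}/K^2)$ for every horizon $K$ above a polynomial threshold. The guarantee holds from any outer starting point and needs no growth condition. We also prove a matching lower bound for all deterministic algorithms. The oracle complexity at small accuracy $\epsilon$ is therefore $\Theta(\kappa^{7/4}\epsilon^{-1/2})$, with no logarithmic factor. The best previous upper bound was $\widetilde{\mathcal O}(\kappa^2\epsilon^{-1/2})$. The proof combines the decoupled norm analysis of Zhou et al. (2026) with an inner update whose hypergradient errors telescope.

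## 1 Introduction

Hyperparameter optimization, meta-learning and data reweighting all tune one problem through the solution of another. We study the formulation

$$
\min_{x\in\mathbb R^{d_x}}\Phi(x)=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}g(x,y),\tag{1}
$$

where $g(x,\cdot)$ is strongly convex and $\Phi$ is convex. The function $f$ need not be convex.

AID estimates $\nabla\Phi(x)$ from approximate solutions of the inner problem and of a linear system. Its **single-loop** form makes one update of each per outer iteration. For nonconvex $\Phi$, this suffices for the $\mathcal O(1/K)$ stationarity rate of gradient descent (Ji et al., 2022). Zhou et al. (2026) sharpened the dependence of that rate on $\kappa$ through *Decoupled Norm Analysis* (DNA): derive a recursion for unsquared error norms, unroll it, and square only at the end.

For convex $\Phi$, the benchmark is Nesterov's $\mathcal O(1/K^2)$ rate. Acceleration accumulates gradient errors (Schmidt et al., 2011; Devolder et al., 2014), and the error of a warm start is as large as the last outer step. Accelerated bilevel methods therefore solve both auxiliary problems to high accuracy at every iteration. This leaves a basic question: *can a single-loop method attain the accelerated rate, and can it be optimal among all algorithms?*

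The optimal complexity has itself been unknown. Ji and Liang (2023) proved the upper bound $\widetilde{\mathcal O}(\kappa^2\epsilon^{-1/2})$. Chen et al. (2026) proved the lower bound $\Omega(\kappa^{3/2}\epsilon^{-1/2})$ using quadratic inner problems, and left optimality beyond the quadratic case open.

We answer the question for second-order smooth problems. Our contributions are the following.

- **Upper bound.** An accelerated single-loop AID method converges at the rate $\mathcal O(\kappa^{7/2}/K^2)$, with one oracle call per iteration (Theorem 5.5).
- **Lower bound.** No deterministic algorithm improves this rate by more than a constant factor, whatever its loop structure (Theorem 5.6).
- **Technique.** We extend DNA to accelerated methods. One linear recursion gives both uniform and square-summed error bounds, and a telescoping identity makes these sufficient for acceleration.

## 2 Related Work

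**Table 1.** Oracle complexity of reaching $\Phi(x)-\min\Phi\le\epsilon$ for small $\epsilon$. The earlier upper bounds do not require Assumption 4.4, but they are the best we know of under it. The first row is as reported by Ji and Liang (2023).

| Result | Inner steps per iteration | Complexity |
|---|---|---|
| Ghadimi and Wang (2018) | increasing | $\mathcal O(\kappa^{27/4}\epsilon^{-3/4})$ |
| Ji and Liang (2023) | $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$ | $\widetilde{\mathcal O}(\kappa^{2}\epsilon^{-1/2})$ |
| **Theorem 5.5** | **1** | $\mathcal O(\kappa^{7/4}\epsilon^{-1/2})$ |
| Lower bound, quadratic $g$ (Chen et al., 2026) | any | $\Omega(\kappa^{3/2}\epsilon^{-1/2})$ |
| **Lower bound, Theorem 5.6** | any | $\Omega(\kappa^{7/4}\epsilon^{-1/2})$ |

**Single-loop bilevel optimization.** Dagréou et al. (2022), Ji et al. (2022) and Zhou et al. (2026) analyze joint updates of the outer, inner and linear-system variables. Tracking inequalities related to DNA appear in Suonperä and Valkonen (2024) and Dizon and Valkonen (2024). Li et al. (2024) use a small-gain argument to obtain an unaccelerated linear rate for strongly convex $\Phi$. Bi et al. (2026) give a single-loop cubic Newton method for nonconvex $\Phi$. We know of no earlier single-loop $\mathcal O(1/K^2)$ guarantee for (1).

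**Tracking and error cancellation.** Our inner update combines the heavy-ball method (Polyak, 1964) with integral action. Integral action is the classical way to track a moving target (Francis and Wonham, 1976), and Bastianello et al. (2024) use it in online optimization. Telescoping errors underlie error feedback (Stich and Karimireddy, 2020), including its accelerated form (Gao et al., 2025). There the compression error is observed, whereas the hypergradient error is not. Our outer update is linear coupling (Allen-Zhu and Orecchia, 2017) with a lengthened gradient step, which acts like Hessian-driven damping (Attouch et al., 2022).

**Lower bounds.** We use the zero-chain and resisting-oracle framework (Carmon et al., 2020), with inner chains of length $\sqrt\kappa$ as in Chen et al. (2026). Zhang et al. (2026) used Legendre transforms to prescribe the inner response in nonconvex hard instances. Our instance must also have a globally convex hyper-objective and a bounded fourth derivative of $g$.

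## 3 Algorithms

With $\kappa$ as in Section 4, put

$$
m=2\sqrt\kappa,\qquad\theta=1/m,\qquad\gamma=\theta/100,\qquad\Lambda=\kappa^{5/2}.
$$

### 3.1 The Inner Update

A *tracker* has a state $(c_k,s_k,u_k,q_k)$ and an output $w_k=c_k+u_k$. It starts from $(w_0,0,0,0)$. Given a residual $F_k$, it makes the update

$$
\begin{aligned}
q_{k+1}&=(1-\theta)^2q_k-\tfrac12F_k,& u_{k+1}&=u_k+q_{k+1},\\
c_{k+1}&=c_k+s_k+2\gamma u_k,& s_{k+1}&=s_k+\gamma^2u_k.
\end{aligned}\tag{2}
$$

The first line is a heavy-ball step in a frame with origin $c_k$. The second line moves the frame, and $s_k$ learns the velocity of the target.

### 3.2 Accelerated Single-Loop AID

Given a horizon $K$ and a small absolute constant $c_\beta>0$, set $k_0=\sqrt{mK}$ and

$$
\beta=\frac{c_\beta}{m^2\Lambda},\qquad
a_k=\frac{\beta(k+k_0)(k+k_0+1)(k+k_0+2)}{K^2},\qquad
\tau_k=\frac4{k+k_0+3}.
$$

**Algorithm 1** (Accelerated single-loop AID)

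1. **Input:** $K,x_0,y_0,v_0$. Set $\bar x_0=z_0=x_0$. Start one tracker at $y_0$ and another at $v_0$.
2. **For** $k=0,\dots,K-1$:
   - Set $x_k=(1-\tau_k)\bar x_k+\tau_kz_k$.
   - At $(x_k,y_k)$, compute
     $$F_k^y=\nabla_yg,\qquad F_k^v=\nabla^2_{yy}g\,v_k-\nabla_yf,\qquad h_k=\nabla_xf-\nabla^2_{xy}g\,v_k.$$
   - Obtain $y_{k+1}$ and $v_{k+1}$ by one step of (2) each, with residuals $F_k^y$ and $F_k^v$.
   - With $b_k=a_kh_k$, set $z_{k+1}=z_k-b_k$ and $\bar x_{k+1}=x_k-m\tau_kb_k$.
3. **Output:** $\bar x_K$.

An iteration uses as many derivative evaluations as ordinary single-loop AID, and the method stores a constant number of vectors.

## 4 Definitions and Assumptions

Write $\omega=(x,y)$. Norms are Euclidean or the induced operator norms, and $\|a\|_M^2=\langle a,Ma\rangle$.

**Definition.** An *oracle call* takes a point $\omega$ and a vector $d$, and returns $f$, $g$, $\nabla f$, $\nabla g$ and $\nabla^2g\,d$ at $\omega$.

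Each iteration of Algorithm 1 makes one call, with $d=(0,v_k)$.

**Assumption 4.1.** For every $x$, the function $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 4.2.** $\|\nabla_yf\|\le L$ everywhere.

**Assumption 4.3.** $\nabla f$, $\nabla g$ and $\nabla^2g$ are $L$-Lipschitz.

**Assumption 4.4.** $\nabla^2f$ and $\nabla^3g$ are $L$-Lipschitz.

**Assumption 4.5.** $\Phi$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $\Phi^*=\Phi(x^*)$.

Assumptions 4.1–4.4 are the usual second-order smoothness conditions; see Dagréou et al. (2022), Yang et al. (2023), and the case $p=2$ of Definition 2.1 in Chen et al. (2026).

**Condition-number convention.** Let $\kappa=L/\mu$. After dividing $f$ and $g$ by $L$, we take $L=1$ and $\mu=1/\kappa$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. In the lemmas and their proofs, these constants do not depend on $c_\beta$ or on the constant $C_K$ introduced below.

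We also write

$$
H=\nabla^2_{yy}g,\quad B=\nabla^2_{xy}g,\quad\tilde v=H^{-1}\nabla_yf,\quad\Psi=\nabla_xf-B\tilde v,\quad v^*(x)=\tilde v(x,y^*(x)).
$$

Implicit differentiation gives $\nabla\Phi(x)=\Psi(x,y^*(x))$.

## 5 Main Results

### 5.1 Challenges in the Analysis and Our Approach

Let $e_k=h_k-\nabla\Phi(x_k)$. The accelerated potential inequality contains the term

$$
\sum_ka_k\langle e_k,z_k-x^*\rangle,\tag{3}
$$

which must stay bounded as $K$ grows. With an ordinary warm start, $\|e_k\|$ is of the order of the outer displacement, about $1/k$, while $a_k$ reaches order $K$. Bounding (3) term by term then loses a factor $K$.

A tracker that learns the velocity makes $a_k\|e_k\|$ square-summable. This still loses a factor $\sqrt K$, because (3) is linear in the errors.

Update (2) has a second useful property: its residual is exactly a difference of consecutive state variables. Hence $e_k=U_k-U_{k+1}$ up to a higher-order remainder, for a suitable sequence $U_k$. Summation by parts replaces $z_k-x^*$ by its increments, and those are square-summable.

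It remains to control $U_k$ with the right power of $\kappa$, and DNA does this. We combine the error norms of both trackers into one linear recursion. After unrolling it, we read off a uniform bound for the boundary terms and a square-summed bound for the other terms.

### 5.2 Convergence Analysis of Accelerated AID

**Proof Sketch:** The proof has four steps. 1) Bound the sensitivity of the inner solutions (Lemma 5.1). 2) Derive a linear-norm recursion for a tracker (Lemma 5.2). 3) Express and bound the hypergradient error through the tracking errors (Lemmas 5.3 and 5.4). 4) Close an induction on the outer potential (Theorem 5.5). Full proofs are in Appendix A.

**Lemma 5.1 (Sensitivity).** *Suppose Assumptions 4.1–4.4 hold.*

*(a) If $\|\omega-\omega'\|\le\mu$, then $H(\omega')\preceq2H(\omega)$ and*
$$\|H(\omega)^{-1/2}(H(\omega')-H(\omega))H(\omega)^{-1/2}\|\le2\sqrt\kappa\,\|\omega-\omega'\|.$$

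*(b) The following Lipschitz constants hold up to absolute factors.*

| Maps | For the map | For its derivative |
|---|---|---|
| $H^{-1},\ BH^{-1},\ \tilde v,\ \Psi$ | $\kappa^{3/2}$ | $\kappa^2$ |
| $y^*$ | $\kappa$ | $\kappa^{5/2}$ |
| $v^*,\ \nabla\Phi$ | $\Lambda=\kappa^{5/2}$ | $\kappa^4$ |

*Remark.* The usual smoothness bound for $\Phi$ is $\mathcal O(\kappa^3)$. The improvement comes from the inequality of Glaeser (1963): a nonnegative function with bounded second derivative has a small slope wherever it is small.

**Lemma 5.2 (Linear-norm recursion).** *Suppose a tracker receives residuals $F_k=H_k\delta_k+\xi_k$, where $\delta_k=w_k-w_k^*$ and $H_k$ is symmetric with $\mu I\preceq H_k\preceq I$. Let $\pi_k$ be any vectors with $\pi_0=0$, and put $j_k=w^*_{k+1}-w_k^*-\pi_k$. There are numbers $Z_k\ge0$ and vectors $S_k$ with the following properties.*

*(a) $\|\delta_k\|\le2Z_k$ and $Z_0\le18\|\delta_0\|$.*

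*(b) $F_k=S_k-S_{k+1}$ and $\|S_k\|_{H_k^{-1}}\lesssim Z_k$.*

*(c) Define*
$$Z_k^+=\Big(1-\frac\gamma2\Big)Z_k+18\|j_k\|+\frac{12}\gamma\|\pi_{k+1}-\pi_k\|+2\|\xi_k\|_{H_k^{-1}}.$$
*Then $\|\delta_{k+1}\|\le2Z_k^+$. If $\|H_{k+1}-H_k\|\le\theta^3/2$, then also $Z_{k+1}\le Z_k^+$.*

We apply this lemma to both trackers. Define

$$
\delta_k^y=y_k-y^*(x_k),\quad\delta_k^v=v_k-v^*(x_k),\quad p_k=\tau_{k+1}(z_k-x_k),\quad\omega_k(\lambda)=(x_k,\,y^*(x_k)+\lambda\delta_k^y).
$$

The residuals of Algorithm 1 have the required form with these choices:

$$
\begin{aligned}
&y:&&w_k^*=y^*(x_k),&&H_k^y=\textstyle\int_0^1H(\omega_k(\lambda))\,d\lambda,&&\xi_k^y=0,&&\pi_k^y=Dy^*(x_k)p_k;\\
&v:&&w_k^*=v^*(x_k),&&H_k^v=H(x_k,y_k),&&\xi_k^v=H_k^vv^*(x_k)-\nabla_yf(x_k,y_k),&&\pi_k^v=Dv^*(x_k)p_k.
\end{aligned}
$$

We combine the two tracking errors into

$$
W_k=\frac{Z_k^y}{\kappa}+\frac{Z_k^v}{16000\,\Lambda}.
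$$

**Lemma 5.3 (Telescoping hypergradient error).** *Under Assumptions 4.1–4.4, we have $e_k=U_k-U_{k+1}+\rho_k$, where*

$$
\|e_k\|\lesssim\Lambda W_k,\qquad\|U_k\|\lesssim m\Lambda W_k,\qquad
\|\rho_k\|\lesssim\kappa^3\Lambda\big(\|x_{k+1}-x_k\|+W_k+W_{k+1}\big)W_{k+1}.
$$

Put $\sigma=\sqrt{m/K}$ and $\chi=1+\kappa^3R$. For a large absolute constant $C_K$, we require

$$
K\ge C_K\sqrt\kappa\,\chi^4,\qquad\frac{\|\delta_0^y\|}\kappa+\frac{\|\delta_0^v\|}\Lambda\le\sigma R.\tag{4}
$$

*Remark (Initialization).* As in Zhou et al. (2026), a one-time warm-up at $x_0$ enforces the initial condition. Start from a point within distance $D$ of $y^*(x_0)$. Run Nesterov's strongly convex method (Nesterov, 2018) on $g(x_0,\cdot)$, and then, from $0$, on the quadratic minimized by $\tilde v(x_0,y_0)$. By Lemma 5.1, accuracy equal to a small multiple of $\sigma R$ suffices in both runs. This costs $N_0=\mathcal O\big(\sqrt\kappa\log(2+\kappa K(1+D)/R)\big)$ calls.

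**Lemma 5.4 (Delayed squaring).** *Suppose Assumptions 4.1–4.5 and (4) hold. Let $n<K$, and suppose*

$$
\max_{k\le n}\|z_k-x^*\|\le2R,\qquad\sum_{k<n}\|b_k\|^2\le\frac{8R^2}m.\tag{5}
$$

*Then $Y_k=\Lambda a_kW_k$ satisfies*

$$
\max_{k\le n}Y_k\lesssim\frac{c_\beta R}m,\qquad\sum_{k\le n}Y_k^2\lesssim\frac{c_\beta^2R^2}m.
$$

*Moreover,*

$$
\sum_{k<n}\|x_{k+1}-x_k\|^2+\sum_{k\le n}W_k^2\lesssim m\sigma R^2.
$$

The outer potential in turn implies (5), which gives our main theorem.

**Theorem 5.5.** *There are absolute constants $c_\beta,C_K>0$ such that, under Assumptions 4.1–4.5 and (4), Algorithm 1 satisfies*

$$
\Phi(\bar x_K)-\Phi^*\le\frac{32}{c_\beta}\cdot\frac{\kappa^{7/2}R^2}{K^2}.
$$

*It therefore reaches accuracy $\epsilon$ with*
$$\mathcal O\big(\kappa^{7/4}R\,\epsilon^{-1/2}+\sqrt\kappa\,\chi^4\big)+N_0$$
*oracle calls.*

*Remark.* Compared with Ji and Liang (2023), the leading term saves a factor $\kappa^{1/4}$ and a logarithm. The first saving comes from Lemma 5.1 and the second from removing the inner loops. The term $\sqrt\kappa\chi^4$ does not depend on $\epsilon$, but it can be large, so the improvement concerns small $\epsilon$.

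### 5.3 A Matching Lower Bound

**Proof Sketch:** We join consecutive outer coordinates by inner chains of length about $\sqrt\kappa$. Each chain delays information and amplifies the difference of its two coordinates by about $\kappa$. A nonlinear readout adds a factor $\sqrt\kappa$ to the curvature while keeping $\Phi$ convex. The proof is in Appendix B.

**Theorem 5.6.** *Let $\kappa\ge441$, $R>0$ and $K\ge\sqrt\kappa+\kappa^2R$. For every deterministic algorithm making at most $K$ oracle calls, there is a finite-dimensional instance satisfying Assumptions 4.1–4.5, with $L=1$ and $x_0=0$, on which its output $\hat x$ satisfies*

$$
\Phi(\hat x)-\Phi^*\gtrsim\frac{\kappa^{7/2}R^2}{K^2}.
$$

*Remark.* Together, the two theorems show that the deterministic complexity is $\Theta(\kappa^{7/4}R\,\epsilon^{-1/2})$ for all sufficiently small $\epsilon$.

## 6 Conclusion

For second-order smooth bilevel problems with a convex hyper-objective, one inner step per iteration suffices for full acceleration. The resulting rate is optimal in both $K$ and $\kappa$. The result is theoretical, and we have not tuned its constants or tested the method numerically. We leave open whether the threshold in (4) can be removed, and whether a single-loop $\mathcal O(1/K^2)$ rate is possible without Assumption 4.4.

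## References

- Z. Allen-Zhu and L. Orecchia. Linear coupling: An ultimate unification of gradient and mirror descent. *ITCS*, 2017.
- H. Attouch, Z. Chbani, J. Fadili and H. Riahi. First-order optimization algorithms via inertial systems with Hessian driven damping. *Math. Program.*, 2022.
- N. Bastianello, R. Carli and S. Zampieri. Internal model-based online optimization. *IEEE Trans. Autom. Control*, 2024.
- J. Bi, J. Li, M. Hong and S. Zhang. On second-order methods for bilevel optimization. arXiv:2606.20534, 2026.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- L. Chen, K. Ji and J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.
- M. Dagréou, P. Ablin, S. Vaiter and T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. *NeurIPS*, 2022.
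- O. Devolder, F. Glineur and Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.*, 2014.
- N. Dizon and T. Valkonen. Differential estimates for fast first-order multilevel nonconvex optimisation. arXiv:2412.01481, 2024.
- B. Francis and W. Wonham. The internal model principle of control theory. *Automatica*, 1976.
- Y. Gao, A. Rodomanov, J. Rack and S. Stich. Accelerated distributed optimization with compression and error feedback. Preprint, 2025.
- S. Ghadimi and M. Wang. Approximation methods for bilevel programming. arXiv:1802.02246, 2018.
- G. Glaeser. Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier*, 1963.
- K. Ji and Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. *JMLR*, 2023.
- K. Ji, M. Liu, Y. Liang and L. Ying. Will bilevel optimizers benefit from loops. *NeurIPS*, 2022.
- J. Li, S. Pu, J. Chen and J. Wu. Linear convergence analysis of single-loop algorithm for bilevel optimization via small-gain theorem. arXiv:2412.00659, 2024.
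- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- B. Polyak. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. *NeurIPS*, 2011.
- S. Stich and S. Karimireddy. The error-feedback framework: SGD with delayed gradients. *JMLR*, 2020.
- E. Suonperä and T. Valkonen. Single-loop methods for bilevel parameter learning in inverse imaging. arXiv:2408.08123, 2024.
- H. Yang, L. Luo, C. J. Li and M. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. arXiv:2307.00126, 2023.
- H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633, 2026.
- Y. Zhou, J. Shu, L. Luo, J. Liu, D. Meng, G. Dai and H. Ye. Sharper analysis of single-loop methods for bilevel optimization. arXiv:2607.10263, 2026.

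## Appendix A: Proofs for Accelerated Single-Loop AID

### A.1 Proof of Lemma 5.1

Fix unit vectors $a,d$, and let $\varphi(t)=\langle a,H(\omega+td)a\rangle\ge\mu$. The derivative $\varphi'$ is 1-Lipschitz, so $0\le\varphi(0)+t\varphi'(0)+t^2/2$ for all real $t$. Hence

$$
|\varphi'(0)|\le\sqrt{2\varphi(0)}\le\sqrt{2\kappa}\,\varphi(0).
$$

Since $DH[d]$ is symmetric, this gives

$$
\|H^{-1/2}DH[d]H^{-1/2}\|\le\sqrt{2\kappa}.\tag{6}
$$

For $0\le t\le\mu$ we obtain

$$
|\varphi(t)-\varphi(0)|\le t\big(\sqrt{2\kappa}+\tfrac12\big)\varphi(0)\le2\sqrt\kappa\,t\,\varphi(0).
$$

Also $H(\omega')\preceq H(\omega)+\mu I\preceq2H(\omega)$. This proves (a).

By (6), $D(H^{-1})[d]=-H^{-1}DH[d]H^{-1}$ has norm at most $\sqrt2\kappa^{3/2}$. Differentiate it again, almost everywhere along a line with unit direction. Two terms contain two factors $DH$, and each has norm at most $2\kappa^2$ by (6). The remaining term has norm at most $\kappa^2$.

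The maps $B$ and $\nabla_yf$ are bounded by 1. These maps, $\nabla_xf$, and their first derivatives are all 1-Lipschitz. The product rule now gives the first row of (b).

Finally, $Dy^*=-(BH^{-1})^\top$ at $(x,y^*(x))$ has norm at most $\kappa$. Thus $x\mapsto(x,y^*(x))$ is $2\kappa$-Lipschitz, and the chain rule gives the other two rows. ∎

### A.2 Proof of Lemma 5.2

**Step 1: A norm for the heavy-ball step.** Let $r=1-\theta\ge1/2$ and $G_k=(H_k/2-\theta^2I)/r$. Since $\theta^2=\mu/4$,

$$
\theta^2I\preceq H_k/4\preceq G_k\preceq H_k\preceq I.
$$

Define

$$
\|(\delta,\zeta)\|_k^2=\|\delta\|^2-\langle\delta,\zeta\rangle+\|\zeta\|^2_{G_k^{-1}}.
$$

Because $\|\zeta\|\le\|\zeta\|_{G_k^{-1}}$, we have

$$
\|(\delta,\zeta)\|_k^2\ge\tfrac34\max\{\|\delta\|^2,\|\zeta\|^2_{G_k^{-1}}\}.\tag{7}
$$

In particular, $\|\cdot\|_k$ is a norm.

The map $T_k(\delta,\zeta)=(\delta+\zeta',\zeta')$, with $\zeta'=\zeta-G_k\delta$, preserves this norm. Indeed,

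$$
\|T_k(\delta,\zeta)\|_k^2=\|\delta\|^2+\langle\delta,\zeta'\rangle+\|\zeta'\|^2_{G_k^{-1}}=\|(\delta,\zeta)\|_k^2.
$$

If $\|H_{k+1}-H_k\|\le\theta^3/2$, then $G_k\preceq(1+\theta/2)G_{k+1}$. In that case (7) gives

$$
\|\cdot\|_{k+1}\le(1+\theta/3)\|\cdot\|_k.\tag{8}
$$

**Step 2: Error equations.** Put

$$
t_k=w_k^*-c_k,\qquad d_k=t_{k+1}-t_k,\qquad\zeta_k=\theta\delta_k+rq_k,\qquad o_k=\frac{\pi_k-s_k}\gamma-t_k.
$$

Then $u_k=t_k+\delta_k$. Substitution in (2) gives

$$
\begin{aligned}
(\delta_{k+1},\zeta_{k+1})&=rT_k(\delta_k,\zeta_k)-\tfrac12(\xi_k,\xi_k)-(d_k,\theta d_k),\\
t_{k+1}&=(1-\gamma)t_k+\gamma o_k+j_k-2\gamma\delta_k,\\
o_{k+1}&=(1-\gamma)o_k+\gamma^{-1}(\pi_{k+1}-\pi_k)-j_k+\gamma\delta_k.
\end{aligned}\tag{9}
$$

Define

$$
E_k=\|(\delta_k,\zeta_k)\|_k,\qquad Z_k=E_k+4\|t_k\|+12\|o_k\|.
$$

For any vectors $\xi$ and $d$,

$$
\tfrac12\|(\xi,\xi)\|_k\le\|\xi\|_{H_k^{-1}},\qquad\|(d,\theta d)\|_k\le\sqrt2\|d\|.
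$$

Initially $\zeta_0=\theta\delta_0$ and $o_0=-t_0=\delta_0$. Together with (7), this proves (a).

**Step 3: The recursion.** Let $E_k^+=(1+\theta/3)\|(\delta_{k+1},\zeta_{k+1})\|_k$. The triangle inequality in (9) gives

$$
\begin{aligned}
E_k^+&\le(1-\theta/2)E_k+2\|d_k\|+2\|\xi_k\|_{H_k^{-1}},\\
\|d_k\|&\le\gamma(\|t_k\|+\|o_k\|+2\|\delta_k\|)+\|j_k\|.
\end{aligned}
$$

Adding the last two lines of (9), in norm and with weights 4 and 12, yields

$$
\begin{aligned}
E_k^++4\|t_{k+1}\|+12\|o_{k+1}\|\le{}&(1-\theta/2)E_k+24\gamma\|\delta_k\|+(1-\gamma/2)(4\|t_k\|+12\|o_k\|)\\
&+18\|j_k\|+12\gamma^{-1}\|\pi_{k+1}-\pi_k\|+2\|\xi_k\|_{H_k^{-1}}.
\end{aligned}
$$

Since $\|\delta_k\|\le2E_k$ and $\theta/2=50\gamma$, the right side is at most $Z_k^+$. By (7), $\|\delta_{k+1}\|\le2E_k^+$ always holds. When (8) applies, $E_{k+1}\le E_k^+$. This proves (c).

**Step 4: Telescoping.** Let $S_k=2r^2q_k+2(1-r^2)u_k$. By (2),

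$$
S_k-S_{k+1}=2(r^2q_k-q_{k+1})=F_k.
$$

We have $rq_k=\zeta_k-\theta\delta_k$, $H_k^{-1}\preceq G_k^{-1}$, $1-r^2\le2\theta$, and $\theta\|\cdot\|_{H_k^{-1}}\le\frac12\|\cdot\|$. Hence

$$
\|S_k\|_{H_k^{-1}}\lesssim\|\zeta_k\|_{G_k^{-1}}+\|\delta_k\|+\|t_k\|\lesssim Z_k.
$$

This proves (b). ∎

### A.3 Proof of Lemma 5.3

Let $B_k=B(x_k,y_k)$ and $Q_k=\int_0^1D_y\Psi(\omega_k(\lambda))\,d\lambda$. Then

$$
e_k=Q_k\delta_k^y-B_k\big(v_k-\tilde v(x_k,y_k)\big).
$$

By Lemma 5.1, $\|Q_k\|\lesssim\kappa^{3/2}$ and $\|e_k\|\lesssim\kappa^{3/2}\|\delta_k^y\|+\|\delta_k^v\|\lesssim\Lambda W_k$.

In terms of the residuals, the same identity reads

$$
e_k=P_k^yF_k^y+P_k^vF_k^v,\qquad P_k^y=Q_k(H_k^y)^{-1},\qquad P_k^v=-B_k(H_k^v)^{-1}.
$$

Lemma 5.2(b) then gives the claimed decomposition, with

$$
U_k=P_k^yS_k^y+P_k^vS_k^v,\qquad\rho_k=(P_{k+1}^y-P_k^y)S_{k+1}^y+(P_{k+1}^v-P_k^v)S_{k+1}^v.
$$

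Since $\|H^{-1}S\|\le\sqrt\kappa\|S\|_{H^{-1}}$, we get $\|U_k\|\lesssim\sqrt\kappa(\kappa^{3/2}Z_k^y+Z_k^v)\lesssim m\Lambda W_k$.

To bound $\rho_k$, define

$$
\mathcal D_k=\max_{0\le\lambda\le1}\|\omega_{k+1}(\lambda)-\omega_k(\lambda)\|\le2\kappa\|x_{k+1}-x_k\|+\|\delta_k^y\|+\|\delta_{k+1}^y\|.\tag{10}
$$

Both $H_k^y$ and $H_k^v$ change by at most $\mathcal D_k$ in one iteration. Hence $(H_k^y)^{-1}$ changes by at most $\kappa^2\mathcal D_k$. With Lemma 5.1, this gives

$$
\|P_{k+1}^y-P_k^y\|\lesssim\kappa^{7/2}\mathcal D_k,\qquad\|P_{k+1}^v-P_k^v\|\lesssim\kappa^{3/2}\mathcal D_k.
$$

Also $\|S_{k+1}^y\|\lesssim\kappa W_{k+1}$ and $\|S_{k+1}^v\|\lesssim\Lambda W_{k+1}$. Therefore $\|\rho_k\|\lesssim\kappa^{9/2}\mathcal D_kW_{k+1}$. By (10), $\mathcal D_k\le2\kappa(\|x_{k+1}-x_k\|+W_k+W_{k+1})$, which completes the proof. ∎

### A.4 Proof of Lemma 5.4

**Step 0: Elementary facts.** By (4), $\sigma\chi^2\le\sqrt{2/C_K}$. We can therefore make $\sigma\chi^2$ smaller than any prescribed absolute constant. In particular, $k_0=m/\sigma$ satisfies $9\le k_0\le K$.

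Let $A_k=a_k/\tau_k$ for $k\ge-1$. Direct calculation gives, for $0\le k<K$,

$$
\begin{gathered}
A_k-A_{k-1}=a_k,\qquad a_k\tau_k\le16\beta,\qquad a_k\le a_{k+1}\le(1+\tau_k)a_k,\\
m\tau_k\le4\sigma,\qquad0\le\tau_k-\tau_{k+1}\le\tau_k^2,\qquad\textstyle\sum_{i\ge0}\tau_i^2\le16\sigma/m,\\
A_{-1}\le\beta m^2,\qquad a_0\le\beta m,\qquad A_{K-1}\ge\beta K^2/4.
\end{gathered}\tag{11}
$$

Next, suppose nonnegative sequences satisfy $X_{k+1}\le(1-\gamma/8)X_k+\phi_k$ for $k<l$. Unrolling gives

$$
X_k\le(1-\gamma/8)^kX_0+\sum_{i<k}(1-\gamma/8)^{k-1-i}\phi_i.
$$

The geometric kernel has $\ell_1$ norm $\lesssim m$ and $\ell_2$ norm $\lesssim\sqrt m$. The Cauchy–Schwarz inequality and Young's convolution inequality give

$$
\max_{k\le l}X_k+\Big(\frac1m\sum_{k\le l}X_k^2\Big)^{1/2}\lesssim X_0+\Big(m\sum_{k<l}\phi_k^2\Big)^{1/2}.\tag{12}
$$

Finally, put $\iota_k=\|b_k\|+\chi\tau_kR$. By (5) and (11),

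$$
\sum_{k<n}\iota_k^2\lesssim R^2/m.\tag{13}
$$

**Step 1: Outer motion.** The updates imply

$$
A_k(x_k-x^*)=A_{-1}(x_0-x^*)+\sum_{i\le k}a_i(z_i-x^*)-m\sum_{i<k}a_ib_i.
$$

Let $k\le n$. Since $\sum_{i<k}a_i^2\le a_kA_k$, the last term has norm at most $A_k\sqrt{8m\tau_k}\,R\le A_kR$. Thus

$$
\|x_k-x^*\|\le3R,\qquad\|z_k-x_k\|\le5R,\qquad\|p_k\|\le5\tau_kR.
$$

The updates also give

$$
\begin{aligned}
x_{k+1}-x_k&=p_k-\big((1-\tau_{k+1})m\tau_k+\tau_{k+1}\big)b_k,\\
p_{k+1}-p_k&=(\tau_{k+2}-\tau_{k+1})(z_k-x_k)-\tau_{k+2}(b_k+x_{k+1}-x_k).
\end{aligned}
$$

For $k<n$ we have $\|b_k\|\le2R$, and hence

$$
\begin{gathered}
\|x_{k+1}-x_k-p_k\|\le2m\tau_k\|b_k\|,\qquad\|x_{k+1}-x_k\|\lesssim m\tau_kR,\\
\|p_{k+1}-p_k\|\lesssim\tau_k\|b_k\|+\tau_k^2R.
\end{gathered}\tag{14}
$$

In particular, $\sum_{k<n}\|x_{k+1}-x_k\|^2\lesssim m\sigma R^2$.

**Step 2: Tracker inputs.** Let $\ell=\kappa$ for the $y$-tracker and $\ell=\Lambda$ for the $v$-tracker. By Lemma 5.1, the Jacobian of the target has norm $\lesssim\ell$ and Lipschitz constant $\lesssim\kappa^{3/2}\ell$. Taylor's formula and (14) give, for $k<n$,

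$$
\frac1\ell\Big(\|j_k\|+\frac{\|\pi_{k+1}-\pi_k\|}\gamma\Big)\lesssim m\tau_k\|b_k\|+m\tau_k^2R+\kappa^{3/2}m^2\tau_k^2R^2\lesssim m\tau_k\iota_k.\tag{15}
$$

Now let $H_*=H(\omega_k(0))$. Then $\|v^*(x_k)\|_{H_*}\le\sqrt\kappa$ and

$$
\xi_k^v=(H_k^v-H_*)v^*(x_k)-\big(\nabla_yf(\omega_k(1))-\nabla_yf(\omega_k(0))\big).
$$

If $\|\delta_k^y\|\le\mu$, Lemma 5.1(a) yields

$$
\|\xi_k^v\|_{(H_k^v)^{-1}}\le\sqrt2\,(2\kappa+\sqrt\kappa)\|\delta_k^y\|\le10\kappa Z_k^y.\tag{16}
$$

**Step 3: The combined recursion.** We prove by induction on $k<n$ that

$$
W_{k+1}\le(1-\gamma/4)W_k+Cm\tau_k\iota_k,\tag{17}
$$

where $C$ depends only on the absolute constant in (15).

Assume (17) at all earlier indices. By (4), $W_0\le18\sigma R$. Then (12), (13) and $m\tau_i\le4\sigma$ give $W_k\lesssim\sigma R$.

Lemma 5.2(a), the unconditional part of Lemma 5.2(c), and (15) now give

$$
\|\delta_k^y\|+\|\delta_{k+1}^y\|\lesssim\kappa\sigma R.
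$$

By (10) and (14), $\mathcal D_k\lesssim\kappa\sigma R$ as well. Since $\kappa^3\sigma R\le\sigma\chi$, a large enough $C_K$ ensures

$$
\|\delta_k^y\|\le\mu,\qquad\mathcal D_k\le\theta^3/2.
$$

So (16) applies, and both trackers satisfy $Z_{k+1}\le Z_k^+$.

The contribution of $\xi_k^v$ to the resulting bound on $W_{k+1}$ is at most

$$
\frac{20\kappa Z_k^y}{16000\,\Lambda}=\frac\gamma4\cdot\frac{Z_k^y}\kappa.
$$

Adding the two weighted recursions and using (15) proves (17).

**Step 4: Squaring.** Applying (12) to (17) gives $\sum_{k\le n}W_k^2\lesssim m\sigma^2R^2$.

Next multiply (17) by $\Lambda a_{k+1}$. Since $\tau_k\le\gamma/8$ and $\Lambda ma_k\tau_k\le16c_\beta/m$,

$$
Y_{k+1}\le(1-\gamma/8)Y_k+32Cc_\beta\,\iota_k/m.
$$

By (11), $Y_0\lesssim c_\beta R/m$. Now (12) and (13) give both bounds on $Y_k$. ∎

### A.5 Proof of Theorem 5.5

**Step 1: The potential inequality.** The definition of $x_k$ gives

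$$
A_{k-1}(x_k-\bar x_k)+a_k(x_k-x^*)=a_k(z_k-x^*)=:V_k.
$$

By convexity,

$$
\begin{aligned}
A_k\Phi(x_k)-A_{k-1}\Phi(\bar x_k)-a_k\Phi^*&\le\langle\nabla\Phi(x_k),V_k\rangle\\
&=\tfrac12\|z_k-x^*\|^2-\tfrac12\|z_{k+1}-x^*\|^2+\tfrac12\|b_k\|^2-\langle e_k,V_k\rangle.
\end{aligned}
$$

Let $L_\Phi\lesssim\Lambda$ be the Lipschitz constant of $\nabla\Phi$. We have $\bar x_{k+1}=x_k-\eta_kh_k$ with $\eta_k=m\tau_ka_k$. By (11), $L_\Phi\eta_k\le1/2$ when $c_\beta$ is small. The descent lemma then gives

$$
\Phi(\bar x_{k+1})\le\Phi(x_k)-\tfrac12\eta_k\|h_k\|^2+\eta_k\|e_k\|^2.
$$

Multiply by $A_k$, use $A_k\eta_k=ma_k^2$ and $m\ge2$, and sum over $k\le n$. This yields

$$
A_n\big(\Phi(\bar x_{n+1})-\Phi^*\big)+\frac12\|z_{n+1}-x^*\|^2+\frac m4\sum_{k\le n}\|b_k\|^2\le\frac{R^2}2+\mathcal E_n,\tag{18}
$$

where

$$
\mathcal E_n=A_{-1}(\Phi(x_0)-\Phi^*)+m\sum_{k\le n}a_k^2\|e_k\|^2-\sum_{k\le n}\langle e_k,V_k\rangle.
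$$

**Step 2: The error terms.** Assume (5) at index $n<K$. We show that $\mathcal E_n\lesssim c_\beta R^2$.

The first term of $\mathcal E_n$ is at most $\beta m^2L_\Phi R^2/2\lesssim c_\beta R^2$. By Lemmas 5.3 and 5.4, the second is $\lesssim m\sum_{k\le n}Y_k^2\lesssim c_\beta^2R^2$.

For the third, summation by parts gives

$$
\sum_{k\le n}\langle e_k,V_k\rangle=\langle e_n-U_n,V_n\rangle+\langle U_0,V_0\rangle+\sum_{k<n}\langle U_{k+1},V_{k+1}-V_k\rangle+\sum_{k<n}\langle\rho_k,V_k\rangle.
$$

By (5) and (11), $\|V_k\|\le2a_kR$ and $\|V_{k+1}-V_k\|\le2a_{k+1}\iota_k$. We bound the absolute values of the pieces using Lemmas 5.3 and 5.4.

- The two boundary terms are $\lesssim mR\max_{k\le n}Y_k\lesssim c_\beta R^2$.
- By (13), the first sum is
$$\lesssim m\Big(\sum_{k\le n}Y_k^2\Big)^{1/2}\Big(\sum_{k<n}\iota_k^2\Big)^{1/2}\lesssim c_\beta R^2.$$
- The second sum is
$$\lesssim\kappa^3R\sum_{k<n}Y_{k+1}\big(\|x_{k+1}-x_k\|+W_k+W_{k+1}\big)\lesssim\chi\cdot\frac{c_\beta R}{\sqrt m}\cdot\sqrt{m\sigma}\,R\lesssim c_\beta R^2.$$

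**Step 3: Induction.** Fix $c_\beta\le1$ small enough that these bounds give $\mathcal E_n\le3R^2/2$. The right side of (18) is then at most $2R^2$. All three terms on the left are nonnegative, so (5) holds at index $n+1$.

Condition (5) holds at $n=0$ because $z_0=x_0$. It therefore holds at every index. Taking $n=K-1$ in (18) gives

$$
\Phi(\bar x_K)-\Phi^*\le\frac{2R^2}{A_{K-1}}\le\frac{8R^2}{\beta K^2}=\frac{32\,\kappa^{7/2}R^2}{c_\beta K^2}.
$$

The complexity bound follows by choosing the smallest $K$ that satisfies (4) and makes this at most $\epsilon$. ∎

## Appendix B: Proof of the Lower Bound

We prove Theorem 5.6. In this appendix, subscripts on $x$ and $w$ denote coordinates. Put

$$
n=\lfloor\sqrt\kappa/21\rfloor\ge1,\qquad T=\lceil K/n\rceil\le2K/n,\qquad\ell=\kappa^{-1/2}.
$$

**Step 1: The nonlinear readout.** For $w=(w_0,\dots,w_T)$, let

$$
\psi(w)=\tfrac12\|w\|^2+c_0w_0\sqrt{1+\|w\|^2}.
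$$

For $j\le4$, the $j$th derivative of $\sqrt{1+\|w\|^2}$ has norm $\lesssim(1+\|w\|^2)^{(1-j)/2}$. So the derivatives of orders 2, 3 and 4 of the second term of $\psi$ have norm $\lesssim c_0$, uniformly in $w$ and $T$.

Take $c_0>0$ to be a small absolute constant, so that $\frac23I\preceq\nabla^2\psi\preceq\frac43I$. Let $\psi^*$ be the convex conjugate of $\psi$, and put $N=\psi^*-\frac12\|\cdot\|^2$. The identity $\nabla^2\psi^*=(\nabla^2\psi\circ\nabla\psi^*)^{-1}$ and its derivatives give

$$
\|\nabla^2N\|\le\tfrac12,\qquad\|\nabla^3N\|+\|\nabla^4N\|\lesssim c_0.\tag{19}
$$

For each $j\ge1$, the functions $\psi$ and $N$ are even in $w_j$. Hence $\partial_jN(w)=0$ whenever $w_j=0$.

**Step 2: The inner chain.** Let $\mathcal L$ be the Laplacian of the path on $3n$ vertices, and put $M=2\mu I+\mathcal L/16$. Let $e_L$ and $e_R$ be the normalized indicator vectors of the first and last $n$ vertices. Define

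$$
\vartheta_0=\langle e_L,M^{-1}e_L\rangle,\qquad\vartheta_1=\langle e_L,M^{-1}e_R\rangle.
$$

We have $\|\mathcal L\|\le4$, and the smallest positive eigenvalue of $\mathcal L/16$ is

$$
\tfrac14\sin^2\frac\pi{6n}\ge\frac1{36n^2}\ge12\mu.
$$

The constant eigenvector contributes $\kappa/6$ to each of $\vartheta_0$ and $\vartheta_1$. The rest of $M^{-1}$ is positive semidefinite with norm at most $\kappa/12$. Reflection symmetry and Cauchy–Schwarz give $\vartheta_1\le\vartheta_0$. Therefore

$$
\kappa/12\le\vartheta_1\le\vartheta_0,\qquad\kappa/6\le\vartheta_0\le\kappa/2.
$$

**Step 3: The instance.** Let $x\in\mathbb R^T$ and $y=(y^0,y^1,\dots,y^T)$, with $y^0\in\mathbb R$ and $y^j\in\mathbb R^{3n}$. The starting point is the origin. In the formulas below, $x_{j-1}$ at $j=1$ stands for the constant $R/\sqrt T$. Define

$$
Oy=\big(y^0,\langle e_L,y^1\rangle,\dots,\langle e_L,y^T\rangle\big),\qquad f(x,y)=y^0,
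$$

$$
g(x,y)=\frac{(y^0)^2}{2\vartheta_0}+\sum_{j=1}^T\Big[\frac12\langle y^j,My^j\rangle-\frac14\Big\langle y^j,\ x_je_R-\frac{\vartheta_1}{\vartheta_0}x_{j-1}e_L\Big\rangle\Big]+\frac{\ell^2}{\vartheta_0}N\Big(\frac{Oy}\ell\Big).
$$

Let $\mathbf M=\operatorname{diag}(1/\vartheta_0,M,\dots,M)$. Then $2\mu I\preceq\mathbf M\preceq\frac13I$. By Cauchy–Schwarz, $O^\top O/\vartheta_0\preceq\mathbf M$. So (19) gives

$$
\mu I\preceq\tfrac12\mathbf M\preceq\nabla^2_{yy}g\preceq\tfrac32\mathbf M\preceq\tfrac12I.
$$

The mixed Hessian block has norm at most $\sqrt2/4$, and $\nabla^2_{xx}g=0$. Hence $\|\nabla^2g\|\le1$.

The third and fourth derivatives of $g$ have norms $\lesssim c_0/(\kappa\ell)$ and $\lesssim c_0/(\kappa\ell^2)$. Both are at most 1 for small $c_0$. Since $f$ is linear with a unit gradient, Assumptions 4.1–4.4 hold.

**Step 4: The hyper-objective.** Let $r_j=\frac{\vartheta_1}4(x_j-x_{j-1})$ for $1\le j\le T$. The minimum of the $j$th bracket subject to $\langle e_L,y^j\rangle=w_j$ is $(w_j-r_j)^2/(2\vartheta_0)$ plus a function of $x$.

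Thus, up to a function of $x$, the minimum of $g$ subject to $Oy=w$ equals

$$
\frac{\ell^2}{\vartheta_0}\Big[\psi^*(w/\ell)-\big\langle w/\ell,\ (0,r)/\ell\big\rangle\Big].
$$

This is minimized at $w=\ell\,\nabla\psi((0,r)/\ell)$. The zeroth coordinate of that point is $\Phi(x)$, so

$$
\Phi(x)=c_0\Big(\ell^2+\frac{\vartheta_1^2}{16}\sum_{j=1}^T(x_j-x_{j-1})^2\Big)^{1/2}.
$$

This function is convex. Its minimizer has all coordinates equal to $R/\sqrt T$, and so has norm $R$. Assumption 4.5 holds.

If $x_T=0$, the sum above is at least $R^2/T^2$ by Cauchy–Schwarz. The condition $K\ge\kappa^2R$ implies $\vartheta_1R/(4T)\le\ell$. Using $\sqrt{1+t}-1\ge t/3$ on $[0,1]$, we obtain

$$
x_T=0\quad\Longrightarrow\quad\Phi(x)-\Phi^*\ge\frac{c_0\vartheta_1^2R^2}{48\,\ell T^2}\gtrsim\frac{\kappa^{7/2}R^2}{K^2}.\tag{20}
$$

**Step 5: The chain property.** Arrange the coordinates into ordered groups. For $j=1,\dots,T$ in turn, list:

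1. the first $n$ coordinates of $y^j$, as one group;
2. the middle $n$ coordinates of $y^j$, one per group;
3. the last $n$ coordinates of $y^j$ together with $x_j$, as one group.

Add $y^0$ to the first group. There are $T(n+2)>K$ groups, and $x_T$ is in the last.

Let $\mathcal V_t$ be the span of the first $t$ groups, with $\mathcal V_0=\{0\}$. The matrix $M$ is tridiagonal, $x_j$ is coupled only to its own group and the next, and $\partial_jN$ vanishes when $w_j=0$. Hence $\nabla f$ and $\nabla g$ map $\mathcal V_t$ into $\mathcal V_{t+1}$. Differentiating within $\mathcal V_t$ also shows that $\nabla^2g(\omega)d\in\mathcal V_{t+1}$ for $\omega,d\in\mathcal V_t$.

**Step 6: The resisting oracle.** For matrices $\mathsf P,\mathsf Q$ with orthonormal columns and sufficiently many rows, consider

$$
\tilde f(x,y)=f(\mathsf P^\top x,\mathsf Q^\top y),\qquad\tilde g(x,y)=g(\mathsf P^\top x,\mathsf Q^\top y)+\frac\mu2\|(I-\mathsf Q\mathsf Q^\top)y\|^2.
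$$

This pair satisfies the same assumptions, and its hyper-objective is $\Phi(\mathsf P^\top x)$.

We may assume the algorithm makes exactly $K$ calls. Just after it issues call $t$, choose the columns belonging to group $t$. Take them orthonormal, orthogonal to all earlier columns, and orthogonal to the corresponding components of all points and vectors queried so far.

The point and vector of call $t$ then project into $\mathcal V_{t-1}$. By Step 5, the reply depends only on the columns of groups $1,\dots,t$. The construction is therefore consistent with all earlier replies.

After the algorithm outputs $\hat x$, choose the remaining columns in the same way, with those of $\mathsf P$ also orthogonal to $\hat x$. Then $(\mathsf P^\top\hat x)_T=0$, and (20) proves the theorem. ∎
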